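# Exact Joint Sensor and Actuator Scheduling for Stable Linear Systems with Nearly Optimal Per-Step Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse schedules are known to approximate the Gramians and Hankel singular values of a linear system while using few sensors and actuators on average. We show that, for stable discrete-time systems over the infinite horizon, the error can be made zero under a budget enforced at every step. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the state matrix and let $h=\sum_{i\le j}(1-|\lambda_i\lambda_j|^2)$. Every stable system has a weighted schedule with at most $\lceil C h\log 2n\rceil$ active sensors and actuators per step that reproduces both Gramians exactly. Some systems require $h/(84\log n)$. When $h\le c/\log 2n$, one sensor and one actuator per step suffice, each channel has a fixed gain, and a deterministic greedy rule generates the schedule. Without weights, $q$ groups of channels can take turns so that all Hankel singular values are divided by exactly $q$, provided $h\le c/(q\log qn)$ or $h\le q^{-12}/320$. The last condition has no explicit dependence on the dimension, and for fixed $q$ it is optimal up to a constant factor.

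**Keywords:** Sensor and actuator scheduling; Hankel singular values; fundamental limits; discrepancy theory.

## 1 Introduction

Power grids and flexible structures often have many more sensors and actuators than their communication channels can serve at once. A scheduler must then decide which devices are active at each tick of a clock. Choosing a small set once and for all is hard, even if only controllability is required [1]. Allowing the set to change with time, as in the work of Athans [2], leads to more tractable problems.

Siami, Olshevsky and Jadbabaie [3] used spectral sparsification to design actuator schedules. Siami and Jadbabaie [4] extended this approach to joint sensor and actuator (S/A) schedules. For any minimal system of order $n$, their weighted schedule uses $d$ channels on average over a horizon $t$ and approximates each Gramian with relative error of order $\sqrt{n/(dt)}$. They also ask how few channels are needed, and whether a constant number can suffice at each time. Hard per-step budgets are studied in [5], which guarantees controllability, and in [6], which treats average control energy. See [7] for a survey. Unweighted selections can be obtained from the Kadison–Singer theorem [8], its selector form [9] and its algorithmic form [10]. These sparsification and rounding guarantees all allow a positive error.

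In this paper we determine, up to logarithmic factors in the worst case, the per-step budget at which the error vanishes. We consider stable systems and their infinite-horizon Gramians. The answer is governed by the number $h$ above, which is within a factor of two of $(n+1)\sum_i(1-|\lambda_i|^2)$. It is small when the system is lightly damped or sampled quickly. It does not depend on the oscillation frequencies, the conditioning, or the number of channels.

- With weights, $\lceil Ch\log 2n\rceil$ channels per step reproduce the Gramians of every stable system (Theorem 3). When this budget is one, the gains are constant in time.
- Without weights, exact sharing among $q$ groups is possible if $h\le c/(q\log qn)$ or $h\le q^{-12}/320$ (Theorem 4). The schedule depends only on the eigenvalues.
- The weighted budget is optimal within a factor $O(\log^2 n)$ in the worst case. For fixed $q$, the unweighted threshold is optimal within a constant factor (Theorem 5).

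With unrestricted switching in continuous time, exact sharing follows from Lyapunov's convexity theorem. On a fixed clock, the Gramians of unweighted schedules form a self-affine set, which may be totally disconnected. The closest earlier work therefore concerns power series with coefficients $\pm1$ [11] and self-affine sets [12, 13]. Hare and Sidorov [13] proved that $\{\sum_k\pm M^kw\}$ has nonempty interior if $M\in\mathbb R^{N\times N}$ is contracting, $w$ is cyclic and $|\det M|\ge 2^{-1/N}$. Our Theorem 2 replaces $2^{-1/N}$ by an absolute constant less than one, and it identifies points that are attained.

The proofs use noise shaping [11]: the rounding error made at one step is passed on to later steps. We credit the other ingredients where they appear. In particular, the dimension-free bound adapts a splitting argument from recent proofs of the Komlós conjecture [14, 15]. We prove the version needed here in full.

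## 2 Preliminaries and Definitions

### 2.1 Mathematical Notations

We write $[q]=\{1,\dots,q\}$ and $\mathbb Z_+=\{0,1,\dots\}$. The standard basis vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\preceq$ is the positive semidefinite order. Unmarked norms are Euclidean or spectral. A matrix is *stable* if its spectral radius is less than one. Logarithms are natural. In bounds, $c,C,C_0,C_1$ denote positive absolute constants. Operation counts refer to exact real arithmetic with elementary functions.

### 2.2 Linear Systems, Gramians and Hankel Singular Values

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=\mathsf Cx(k),$$
where $A\in\mathbb R^{n\times n}$, the matrix $B$ has columns $b_1,\dots,b_m$, and $\mathsf C$ has rows $c_1,\dots,c_p$.

**Assumption 1.** The matrix $A$ is stable. Minimality is not required.

The Gramians at horizon $t$ are
$$\mathcal P(t)=\sum_{k<t}A^kBB^\top (A^k)^\top,\qquad \mathcal Q(t)=\sum_{k<t}(A^k)^\top \mathsf C^\top \mathsf CA^k .$$
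Their limits are $\mathcal P$ and $\mathcal Q$. The Hankel singular values are the square roots of the eigenvalues of $\mathcal P\mathcal Q$.

### 2.3 A Dissipation Measure

For a stable $N\times N$ matrix $M$ with eigenvalues $\mu_1,\dots,\mu_N$, put
$$\delta(M)=\sum_i(1-|\mu_i|^2).$$
Since $1-x\le\log(1/x)$, we have
$$\delta(M)\le 2\log(1/|\det M|).\tag{1}$$

The map $\mathcal L(X)=AXA^\top$ acts on the space of symmetric matrices, which has dimension $n(n+1)/2$. Its eigenvalues are $\lambda_i\lambda_j$ for $i\le j$, and its determinant is $(\det A)^{n+1}$. We define
$$h=\delta(\mathcal L).$$

**Lemma 1.** Let $M\in\mathbb R^{N\times N}$ be stable, $Y\succeq0$, $\tau\ge2$ and $r=1-1/\tau$. If $S=\sum_{k\ge0}r^{2k}M^kY(M^k)^\top$ is positive definite, then
$$\operatorname{tr}(S^{-1}Y)\le\delta(M)+2N/\tau .$$

*Proof.* Put $F=rS^{-1/2}MS^{1/2}$. The identity $S=Y+r^2MSM^\top$ gives $\operatorname{tr}(S^{-1}Y)=N-\operatorname{tr}FF^\top$. Schur's inequality gives $\operatorname{tr}FF^\top\ge r^2\sum_i|\mu_i|^2$. Finally, $1-r^2\le2/\tau$. ∎

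## 3 Exact Reconstruction of Matrix Series

### 3.1 Sparse Reconstruction

Our first tool replaces the coefficients of a series by sparse vectors without changing its sum.

**Theorem 1.** Let $M\in\mathbb R^{N\times N}$ be stable, let $W=[w_1\ \cdots\ w_m]$, and assume $(M,W)$ is controllable. Let $\alpha\in\mathbb R^m$ have positive entries, and put $\Lambda=\operatorname{diag}(\alpha)$. For an integer $\tau\ge\max\{2,m\}$, set
$$r=1-\frac1\tau,\qquad \kappa=\frac1{128\log(11\tau^3)},\qquad S=\sum_{k\ge0}r^{2k}M^kW\Lambda W^\top(M^k)^\top .$$
Suppose $w_j^\top S^{-1}w_j\le\kappa$ for all $j$. Let $\alpha(0),\alpha(1),\dots$ satisfy $|\alpha_j(k)-\alpha_j|\le\alpha_j/4$. Then there is a bounded sequence $z(k)\in\mathbb R^m_+$ with the following properties.

(a) For each $t\ge0$ there are vectors $s_l$ with $\|s_l\|_\infty\le1/2$ such that
$$\sum_{k<t}M^kW(\alpha(k)-z(k))=\sum_{l\ge0}M^{t+l}W\Lambda s_l .$$
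In particular, $\sum_{k\ge0}M^kWz(k)=\sum_{k\ge0}M^kW\alpha(k)$.

(b) Each $z(k)$ has at most $3\|\alpha\|_1+2$ nonzero entries.

(c) If $\|\alpha\|_1\le1/2$, one can take $z(k)\in\{0,e_1,\dots,e_m\}$. Each term is then computed in a number of operations polynomial in $N$ and $\tau$.

We first describe the construction. Replacing $M$ by $S^{-1/2}MS^{1/2}$ and $W$ by $S^{-1/2}W$, we may assume $S=I$. With $F=rM$, we then have
$$FF^\top+W\Lambda W^\top=I,\qquad \|F\|\le1,\qquad \|w_j\|^2\le\kappa .$$

Take a singular value decomposition $F=\sum_i\sigma_iu_iv_i^\top$. Summing only over indices with $\sigma_i^2\ge1/2$, define $\Pi=\sum u_iu_i^\top$ and $F^\sharp=\sum\sigma_i^{-1}v_iu_i^\top$. Then
$$FF^\sharp=\Pi,\qquad \|F^\sharp\|\le\sqrt2,\qquad F^\sharp W\Lambda W^\top (F^\sharp)^\top\preceq2(I-F^\top F).\tag{2}$$
The last inequality holds because $(1-\sigma^2)/\sigma^2\le2(1-\sigma^2)$ for $1/2\le\sigma^2\le1$. Also $\operatorname{tr}(I-FF^\top)\le\kappa\|\alpha\|_1$, so
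$$\operatorname{rank}(I-\Pi)\le2\kappa\|\alpha\|_1 .\tag{3}$$
In particular, $\Pi=I$ when $\|\alpha\|_1\le1$.

A vector $\xi\in\mathbb R^N$ will record the outstanding error. Define
$$s_l(\xi)=W^\top(rF^\top)^l\xi\quad(l\ge0),\qquad \varphi_{lj}=r^lW^\top(F^\sharp)^\top F^{l-1}w_j\quad(l\ge1).$$
The $j$th entry $s_{lj}(\xi)$ of $s_l(\xi)$ is the relative correction planned for coordinate $j$, $l$ steps ahead. We keep these corrections small with a hyperbolic cosine potential [16] on a moving window. Put $\theta=1/(32\kappa)$ and
$$v_{lj}=4\varphi_{lj}^\top\Lambda\varphi_{lj},\qquad \omega_{lj}=\exp\Big(\frac l{\tau^2}+\theta^2\sum_{i=1}^lv_{ij}\Big),$$
$$\Psi(\xi)=\sum_{j=1}^m\sum_{l=0}^{\tau^2-1}\omega_{lj}\cosh(\theta s_{lj}(\xi)).$$

Let $E=\{u:\mathbf 1^\top u=0,\ (I-\Pi)Wu=0\}$. Given $y\in\mathbb R^m_+$, we use one of two sets of *candidates*.

- **General mode.** The candidates are the $z\in\mathbb R_+^m$ with $z-y\in E$, $\|z-y\|_\infty\le1$, and at most $2\operatorname{codim}E$ noninteger entries. This set is compact.
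- **Single mode**, used only when $\Pi=I$ and $\mathbf 1^\top y\le1$. The candidates are $e_1,\dots,e_m$, together with $0$ if $\mathbf 1^\top y<1$.

**Algorithm 1** (rounding with error feedback). Set $\xi(0)=0$. For $k=0,1,\dots$:

1. Put $y(k)=\alpha(k)+\Lambda s_0(\xi(k))$.
2. For each candidate $z$ for $y(k)$, let $\xi^+(z)=r\big(F^\top\xi(k)+F^\sharp W(y(k)-z)\big)$.
3. Choose a candidate $z(k)$ minimizing $\Psi(\xi^+(z))$, and set $\xi(k+1)=\xi^+(z(k))$.

The next lemma shows that a good candidate exists. Its general mode is a form of Bansal's sub-isotropic rounding [17], proved by a potential argument in the style of [18].

**Lemma 2.** Let $y\in\mathbb R^m_+$. Take finitely many numbers $\pi_\nu>0$ and vectors $g_\nu$ with $\|g_\nu\|_\infty\le1/8$. In either mode, some candidate $z$ satisfies
$$\sum_\nu \pi_\nu e^{g_\nu^\top(z-y)}\le\sum_\nu \pi_\nu\exp\Big(2\sum_iy_ig_{\nu i}^2\Big).\tag{4}$$

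*Proof.* In single mode, take $z=e_i$ with probability $y_i$, and $z=0$ with the remaining probability. For each $g=g_\nu$,
$$\mathbb E\,e^{g^\top z}=1+\sum_iy_i(e^{g_i}-1)\le\exp\Big(g^\top y+\sum_iy_ig_i^2\Big).$$
So (4) holds in expectation, and hence for some candidate.

In general mode, subtract the integer parts of $y$ and restore them at the end. This only decreases the right side of (4), so we may assume $y\in[0,1]^m$. For $\varepsilon>0$, let $z$ minimize
$$\Phi(z)=\sum_\nu \pi_\nu\exp\Big(g_\nu^\top(z-y)+2\sum_ig_{\nu i}^2z_i(1-z_i)\Big)+2\varepsilon\sum_iz_i(1-z_i)$$
on $[0,1]^m\cap(y+E)$. Let $J$ be its set of noninteger coordinates, and let $\pi'_\nu$ be the $\nu$th summand of the first sum at $z$.

On $\mathbb R^J$, the Hessian of $\Phi$ is $R-4\Gamma$, where
$$R=\sum_\nu \pi'_\nu g'_\nu g_\nu'^\top,\qquad g'_{\nu i}=g_{\nu i}+2g_{\nu i}^2(1-2z_i),\qquad \Gamma=\operatorname{diag}\Big(\varepsilon+\sum_\nu \pi'_\nu g_{\nu i}^2\Big).$$
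Since $|g'_{\nu i}|\le\frac54|g_{\nu i}|$, the positive semidefinite matrix $\Gamma^{-1/2}R\Gamma^{-1/2}$ has trace at most $\frac{25}{16}|J|$.

Suppose $|J|>2\operatorname{codim}E$. Then $E\cap\mathbb R^J$ has dimension greater than $|J|/2$. By the trace bound, it contains a vector $v\ne0$ with $v^\top Rv\le\frac{25}8v^\top\Gamma v$. This is a feasible two-sided direction of negative curvature, which contradicts minimality.

Thus $|J|\le2\operatorname{codim}E$. The inequality $\Phi(z)\le\Phi(y)$ gives (4) up to an additive error $\varepsilon m$. Let $\varepsilon\to0$ and use compactness of the candidate set. ∎

*Proof of Theorem 1.* We use single mode for part (c) and general mode otherwise.

*Filter bounds.* By (2), $\|\varphi_{lj}\|_\infty\le\sqrt2\kappa$ and
$$\varphi_{lj}^\top\Lambda\varphi_{lj}\le2\big(\|F^{l-1}w_j\|^2-\|F^lw_j\|^2\big).$$
Summing over $l$ gives $\sum_lv_{lj}\le8\kappa$. Hence
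$$1\le\omega_{lj}\le\Omega:=e^{1+8\theta^2\kappa}\qquad(l\le\tau^2).$$

*The invariant.* We prove by induction that
$$\|\xi(k)\|\le\tau m\sqrt{2\kappa},\qquad \Psi(\xi(k))\le2m\tau^2\Omega .\tag{5}$$
Both bounds hold at $k=0$. Assume they hold at time $k$.

For $l\ge\tau^2$ we have $r^l\le e^{-\tau}\le\tau^{-2}$. The first bound in (5) therefore gives $|s_{lj}(\xi(k))|\le\sqrt2\kappa$. For $l<\tau^2$, the second bound gives
$$\theta|s_{lj}(\xi(k))|\le\log(4m\tau^2\Omega)\le\log(11\tau^3)+8\theta^2\kappa=\theta/2 .$$
Thus
$$\|s_l(\xi(k))\|_\infty\le1/2\qquad\text{for all }l\ge0.\tag{6}$$

It follows that $0\le y(k)\le2\alpha$ entrywise. In part (c) this gives $\mathbf 1^\top y(k)\le1$, so single mode is available. Every candidate satisfies $\|y(k)-z\|_\infty\le1$. Hence $\|\xi^+(z)\|\le r(\|\xi(k)\|+m\sqrt{2\kappa})$, which preserves the first bound in (5).

For $l\ge1$ we have
$$s_{l-1,j}(\xi^+(z))=s_{lj}(\xi(k))+\varphi_{lj}^\top(y(k)-z).$$
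So $\Psi(\xi^+(z))$ has the form of the left side of (4), with vectors $g_\nu=\pm\theta\varphi_{lj}$. Their entries have modulus at most $\sqrt2/32$. Lemma 2 and $y(k)\le2\alpha$ yield
$$\begin{aligned}\Psi(\xi(k+1))&\le\sum_j\sum_{l=1}^{\tau^2}\omega_{l-1,j}\,e^{\theta^2v_{lj}}\cosh(\theta s_{lj}(\xi(k)))\\&\le e^{-1/\tau^2}\big(\Psi(\xi(k))+2m\Omega\big)\le2m\tau^2\Omega .\end{aligned}$$
In the second line, the terms with $l=\tau^2$ were bounded using $\cosh(\sqrt2\kappa\theta)\le2$. This completes the induction.

*Exactness.* In both modes $\Pi W(y(k)-z(k))=W(y(k)-z(k))$. Therefore
$$M\xi(k+1)=FF^\top\xi(k)+W(y(k)-z(k))=\xi(k)+W(\alpha(k)-z(k)).$$
Multiplying by $M^k$ and summing gives
$$M^t\xi(t)=\sum_{k<t}M^kW(\alpha(k)-z(k)).\tag{7}$$
Since $S=I$, every $\xi$ satisfies $\xi=\sum_{l\ge0}M^lW\Lambda s_l(\xi)$. Together with (6) and (7), this proves the identity in (a). Its right side tends to zero because $M$ is stable. The sequence $z(k)$ is bounded because $z(k)\le2\alpha+\mathbf 1$.

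*Sparsity.* In general mode, $z(k)$ has at most $\mathbf 1^\top z(k)=\mathbf 1^\top y(k)\le2\|\alpha\|_1$ positive integer entries. By (3), it has at most $2+4\kappa\|\alpha\|_1$ noninteger entries. This proves (b). In single mode, each step evaluates $\Psi$ at no more than $m+1$ points, which proves (c). ∎

### 3.2 Reconstruction by Partitions of Time

Fix $q\ge2$. A *profile* is a sequence of probability vectors $\alpha(k)\in\mathbb R^q$ with $|\alpha_j(k)-1/q|\le1/(4q)$. A coloring $\chi:\mathbb Z_+\to[q]$ *realizes* the profile for $M$ if
$$\sum_{k:\chi(k)=j}M^k=\sum_{k\ge0}\alpha_j(k)M^k\qquad\text{for all }j\in[q].\tag{8}$$

**Theorem 2.** Let $M\in\mathbb R^{N\times N}$ be stable and $q\ge2$. Every profile is realized for $M$ if either

(i) $\delta(M)\le c/(q\log qN)$, or

(ii) $\delta(M)\le q^{-12}/320$.

The coloring depends on $M$ only through its characteristic polynomial. In case (i), Algorithm 1 generates it with a number of operations per step polynomial in $q$ and $N$.

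For case (ii) we need a balancing game in which the point to be rounded may depend on earlier moves. The density and the two-way splitting behind the proof come from the work of Guo, Fang and Lu [14] and Karingula and Lovett [15]. We extend the argument to $q$ choices and an adaptive opponent.

**Lemma 3.** Let $\rho>0$, and let $V_0,\dots,V_{T-1}:\mathbb R^q\to\mathbb R^D$ be linear maps, known in advance, with $\|V_k\|\le\rho/(\pi q^5)$. In round $k$, an opponent who sees the past names a probability vector $y(k)$ with all entries at least $1/(2q)$. We answer with $z(k)\in\{e_1,\dots,e_q\}$. There is a strategy that guarantees
$$\Big\|\sum_{k<T}V_k(z(k)-y(k))\Big\|_\infty\le\rho .$$

*Proof.* By a *density* we mean a continuous, compactly supported function $f\ge0$ on $\mathbb R^D\times Z$, where $Z$ is a finite subset of a Euclidean space. Its total mass is one under Lebesgue measure times counting measure. Vectors in $\mathbb R^D$ act by translating the first factor. Write $\bar f$ for the barycenter, $K(f)$ for the convex hull of the support, and
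$$\Delta_f(v)=\tfrac12\|f(\cdot+v)-f\|_1 .$$
Put $a_i=q^2(e_i-\mathbf 1/q)$ and $\eta=1/(2q^3)$.

**Claim.** If $\Delta_f(V_ka_i)\le\eta$ for all $k$ and $i$, then some strategy guarantees
$$\bar f+\sum_{k<T}V_k(z(k)-y(k))\in K(f).$$

We use induction on $T$, for all densities at once. The case $T=0$ says that $\bar f\in K(f)$.

Let $V=V_{T-1}$. Define a density $f'$ on $\mathbb R^D\times Z\times\{e_1,\dots,e_q\}$ as follows: $qf'(x,e_l)$ is the $l$th largest of
$$f(x+Va_1),\ \dots,\ f(x+Va_q).$$
Sorting does not increase $\ell_1$ distances, so $\Delta_{f'}(v)\le\Delta_f(v)$ for every $v$. Since $\sum_ia_i=0$, the barycenter of $f'$ is $(\bar f,\beta)$, where $\beta_l$ is the mass of $f'(\cdot,e_l)$. The numbers $\beta_l$ are nonincreasing and sum to one. Moreover,
$$\min_if(x+Va_i)\ge f(x)-\sum_i\big(f(x)-f(x+Va_i)\big)_+ .$$
Consequently,
$$\beta_1\ge1/q,\qquad \beta_q\ge1/q-\eta .$$

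Play the first $T-1$ rounds with the strategy for $f'$, and let $x=\bar f+\sum_{k<T-1}V_k(z(k)-y(k))$. Then $(x,\beta)$ is a finite convex combination $\sum_\nu\pi_\nu(x_\nu,e_{l_\nu})$ of points in the support of $f'$. For each $\nu$ there is a set $J_\nu\subseteq[q]$ of size $l_\nu$ such that $x_\nu+Va_i\in\operatorname{supp}f$ for all $i\in J_\nu$. The sets of size $l$ have total weight $\beta_l$. In particular, some singleton $\{j\}$ has total weight at least $1/q^2$.

Answer the last offer $y$ with this $e_j$. Consider the probability vector
$$\gamma=\mathbf 1/q+(e_j-y)/q^2 .$$
Let $U$ be a nonempty proper subset of $[q]$. It meets every set of size greater than $q-|U|$, and none of those sets is a singleton. Hence
$$\sum_{\nu:J_\nu\cap U\ne\emptyset}\pi_\nu\ \ge\ |U|\Big(\frac1q-\frac1{2q^3}\Big)+\frac{\mathbf 1_{\{j\in U\}}}{q^2}\ \ge\ \sum_{i\in U}\gamma_i .$$
By the fractional form of Hall's theorem, there are weights $\pi_{\nu i}\ge0$, supported on $i\in J_\nu$, with $\sum_i\pi_{\nu i}=\pi_\nu$ and $\sum_\nu\pi_{\nu i}=\gamma_i$. Since $\sum_i\gamma_ia_i=e_j-y$, we obtain
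$$x+V(e_j-y)=\sum_{\nu,i}\pi_{\nu i}(x_\nu+Va_i)\in K(f).$$
This proves the claim.

Now take $Z$ to be a point and $f=g^2$, where
$$g(x)=\prod_{i=1}^D\rho^{-1/2}\cos\frac{\pi x_i}{2\rho}$$
on $[-\rho,\rho]^D$, and $g=0$ elsewhere. Then $\bar f=0$ and $K(f)=[-\rho,\rho]^D$. The partial derivatives of $g$ are orthogonal in $L^2$, and each has norm $\pi/(2\rho)$. By Cauchy–Schwarz,
$$\Delta_f(v)\le\|g(\cdot+v)-g\|_{L^2}\le\frac{\pi\|v\|}{2\rho}.$$
Since $\|a_i\|\le q^2$, the hypothesis of the claim holds. ∎

*Proof of Theorem 2.* In both cases $\delta(M)\le1/2$, so $M$ is invertible.

(i) Let $M_0$ be the companion matrix of the characteristic polynomial of $M$, and let $w$ be a cyclic vector for $M_0$. Apply the construction of Theorem 1 to $I_q\otimes M_0$, with $w_j=e_j\otimes w$ and $\alpha_j=1/q$. The matrix $S$ has $q$ identical diagonal blocks. Lemma 1, applied to one block, gives
$$w_j^\top S^{-1}w_j\le q\big(\delta(M)+2N/\tau\big).$$
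Take $\tau=C_0(qN)^2$ with $C_0$ a large integer. Then $2qN/\tau\le\kappa/2$ and $1/\kappa=O(\log qN)$. So the right side is at most $\kappa$ when $c$ is small.

Since $\|\alpha\|_1=1$, we have $\Pi=I$. Suppose $\mathbf 1^\top z(l)=1$ for all $l<k$. By (7), the $q$ blocks of $\xi(k)$ sum to zero, so $\mathbf 1^\top y(k)=1$. Single mode is therefore available at step $k$, and it returns a basis vector $z(k)=e_{\chi(k)}$. By induction, the proof of Theorem 1(a) applies in single mode.

It gives $f_j(M_0)w=0$, where $f_j(\zeta)=\sum_k(z_j(k)-\alpha_j(k))\zeta^k$. Since $w$ is cyclic, $f_j(M_0)=0$. Thus $f_j$ vanishes at the roots of the characteristic polynomial, with multiplicity. Hence $f_j(M)=0$, which is (8).

(ii) Define
$$G(\zeta)=\prod_{i=1}^N\frac{1-\zeta/\mu_i}{1-\bar\mu_i\zeta}=1-\sum_{l\ge1}\phi_l\zeta^l .$$
The coefficients are real, and $G(M)=0$ by the Cayley–Hamilton theorem. On the unit circle, $|G|=\prod_i|\mu_i|^{-1}$. Parseval's identity and $\prod_i|\mu_i|^2\ge1-\delta(M)$ give
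$$\sum_l\phi_l^2\le2\delta(M)\le(4\pi q^6)^{-2}.$$

Fix $T$ and put $\rho=1/(4q)$. Set $\phi_l=0$ for $l\le0$, and define $V_k:\mathbb R^q\to(\mathbb R^q)^T$ by $V_ku=(\phi_{l-k}u)_{0\le l<T}$. These maps satisfy the hypothesis of Lemma 3.

Play the strategy of that lemma against the following opponent. With
$$u(l)=z(l)-y(l),\qquad s(k)=\sum_{l<k}\phi_{k-l}u(l),$$
the opponent offers $y(k)=\alpha(k)-s(k)$ if this is legal, and $\alpha(k)$ otherwise.

Moves made at times $k$ and later do not affect block $k$ of the final sum. That block therefore equals $s(k)$, and Lemma 3 gives $\|s(k)\|_\infty\le\rho$. Also $\mathbf 1^\top s(k)=0$. So the offer $\alpha(k)-s(k)$ was legal in every round.

We have found words $z(0),\dots,z(T-1)$ of every length for which the recursion
$$u(k)=z(k)-\alpha(k)+\sum_{l<k}\phi_{k-l}u(l)$$
satisfies $\|u(k)\|_\infty\le1$ throughout. This property passes to prefixes. By König's lemma, some infinite word $z(k)=e_{\chi(k)}$ has it. Multiplying absolutely convergent series, we obtain
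$$\sum_k(z_j(k)-\alpha_j(k))M^k=G(M)\sum_ku_j(k)M^k=0 .\qquad∎$$

**Remark 1.** Take $q=2$ in case (ii), and use (1). If $M$ is stable and $|\det M|\ge1-10^{-7}$, then every sum $\sum_ka_kM^k$ with $|a_k|\le1/4$ equals a sum $\sum_k\pm M^k$. For cyclic $w$, the set $\{\sum_k\pm M^kw\}$ therefore contains a neighborhood of zero. For large $N$ this improves the condition $|\det M|\ge2^{-1/N}$ of [13].

## 4 Joint Exact S/A Scheduling Problems

We use time zero as the reference time. Actuator $j$ has gain $\mathfrak a_j(k)\ge0$ at time $-k-1$, and sensor $j$ has gain $\mathfrak s_j(k)\ge0$ at time $k$. A channel is *active* when its gain is positive. The scheduled Gramians are
$$\mathcal P_s(t)=\sum_{k<t}\sum_j\mathfrak a_j^2(k)A^kb_jb_j^\top(A^k)^\top,\qquad \mathcal Q_s(t)=\sum_{k<t}\sum_j\mathfrak s_j^2(k)(A^k)^\top c_j^\top c_jA^k .$$
Write $\mathcal P_s$ and $\mathcal Q_s$ for their limits. The scheduled Hankel operator maps past inputs to future outputs through $x(0)$. Its nonzero singular values are the square roots of the nonzero eigenvalues of $\mathcal P_s\mathcal Q_s$.

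**Definition 1.** An *exact $d$-schedule* has at most $d$ active actuators and at most $d$ active sensors for every $k$, and it satisfies $\mathcal P_s=\mathcal P$ and $\mathcal Q_s=\mathcal Q$.

The per-step requirement is the source of the difficulty. On a finite horizon, Carathéodory's theorem already gives an exact weighted selection with $n(n+1)/2$ activations in total. It does not prevent them from occurring at the same time, and it needs a freely chosen real weight for each one. We ask for the smallest possible $d$, and for conditions under which the gains can be fixed or removed.

## 5 Weighted and Unweighted Exact S/A Schedules

### Construction Results

**Theorem 3.** Every stable system has an exact $d$-schedule with bounded gains and
$$d=\lceil Ch\log2n\rceil .$$
For every finite $t$, this schedule satisfies
$$-\tfrac12A^t\mathcal P(A^t)^\top\preceq\mathcal P_s(t)-\mathcal P(t)\preceq\tfrac12A^t\mathcal P(A^t)^\top,\tag{9}$$
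and the dual inequalities hold for $\mathcal Q_s(t)$.

If $Ch\log2n\le1$, each channel has the same gain whenever it is active. In this case, after a preprocessing step, Algorithm 1 generates the schedule with a number of operations per step polynomial in $n$.

*Proof.* We treat the actuators. The sensors follow by applying the result to $(A^\top,\mathsf C^\top)$.

Assume $B\ne0$ and let $N=n(n+1)/2$. By Carathéodory's theorem for cones,
$$BB^\top=\sum_{j\in J}\bar w_j,\qquad \bar w_j=\beta_jb_jb_j^\top\ne0,\qquad \beta_j>0,\qquad |J|\le N .$$
Regard the $\bar w_j$ as vectors. Let $M$ be the restriction of $\mathcal L$ to the smallest invariant subspace containing them. Then $\delta(M)\le h$. Put $\tau=C_0N^2$, with the integer $C_0$ large enough that $32N/(\tau\kappa)\le1/4$.

We choose activation rates by adapting the iteration for Lewis weights [19]. For a positive vector $\alpha\in\mathbb R^J$, define
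$$S(\alpha)=\sum_{k\ge0}r^{2k}M^k\Big(\sum_j\alpha_j^{-1}\bar w_j\bar w_j^\top\Big)(M^k)^\top,\qquad \mathcal T(\alpha)_j=\big(\bar w_j^\top S(\alpha)^{-1}\bar w_j\big)^{1/2}.$$
The map $\mathcal T$ is monotone and homogeneous of degree $1/2$. It therefore contracts the metric $\max_j|\log(\alpha_j/\alpha'_j)|$ by a factor of two. After finitely many iterations we reach a point $\alpha^\circ$ with $1/2\le\mathcal T(\alpha^\circ)_j/\alpha_j^\circ\le2$ for all $j$. Lemma 1 gives
$$\|\alpha^\circ\|_1\le4\sum_j\mathcal T(\alpha^\circ)_j^2/\alpha_j^\circ\le4(h+2N/\tau).$$

Set $\alpha=4\alpha^\circ/\kappa$ and $w_j=\bar w_j/\alpha_j$. The matrix $S$ of Theorem 1 is then $S(\alpha)$, and
$$w_j^\top S^{-1}w_j=\frac\kappa4\cdot\frac{\mathcal T(\alpha^\circ)_j^2}{(\alpha_j^\circ)^2}\le\kappa,\qquad \|\alpha\|_1\le\frac{16h}\kappa+\frac14\le C_1h\log2n+\frac14 .$$

Apply Theorem 1 with $\alpha(k)=\alpha$. Set $\mathfrak a_j^2(k)=\beta_jz_j(k)/\alpha_j$ for $j\in J$, and leave the other actuators off. Part (a) gives
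$$\mathcal P(t)-\mathcal P_s(t)=\sum_{l\ge0}\mathcal L^{t+l}\Big(\sum_js_{lj}\bar w_j\Big),\qquad |s_{lj}|\le\tfrac12 .$$
Each $\bar w_j$ is positive semidefinite, so (9) follows. Letting $t\to\infty$ gives $\mathcal P_s=\mathcal P$.

If $C_1h\log2n\le1/4$, part (c) applies. At most one actuator is then active per step, and actuator $j$ has the fixed squared gain $\beta_j/\alpha_j$. Otherwise, part (b) bounds the number of active actuators by $3\|\alpha\|_1+2\le14C_1h\log2n$. Take $C=14C_1$. ∎

We next remove the gains altogether.

**Theorem 4.** Let $A$ be stable and $q\ge2$. Suppose that
$$h\le\frac c{q\log qn}\qquad\text{or}\qquad h\le\frac1{320\,q^{12}} .$$
Then every profile is realized for $\mathcal L$. In particular, there is a coloring $\chi$, depending only on $q$ and the eigenvalues of $A$, with the following property.

Take any $B$ and $\mathsf C$. Divide the actuators into $q$ groups in any way, and do the same for the sensors. At index $k$, activate group $\chi(k)$ with unit gains. Then
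$$\mathcal P_s=\mathcal P/q,\qquad \mathcal Q_s=\mathcal Q/q .$$
Under the first condition, $\chi$ is generated with a number of operations per step polynomial in $n$ and $q$.

*Proof.* Apply Theorem 2 to $\mathcal L$, whose dimension is at most $n^2$, and decrease $c$ if necessary. Let $\chi$ realize the uniform profile $\alpha_j(k)=1/q$. If $B_j$ collects the columns in group $j$, then (8) gives
$$\mathcal P_s=\sum_j\sum_{k:\chi(k)=j}\mathcal L^k(B_jB_j^\top)=\frac1q\sum_k\mathcal L^k(BB^\top)=\mathcal P/q .$$
The adjoint of $\mathcal L$ is $X\mapsto A^\top XA$. Taking adjoints in (8) proves the statement for $\mathcal Q_s$. ∎

### The Separation Principle

In [4], the errors of separately designed schedules add. Here both errors are zero.

**Corollary 1.** For a stable system, combine the actuator schedule of Theorem 3, designed from $(A,B)$, with its sensor schedule, designed from $(A,\mathsf C)$. The resulting system has exactly the Hankel singular values of the original system. Under the hypotheses of Theorem 4, the unweighted schedule divides each Hankel singular value by exactly $q$.

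*Proof.* The product $\mathcal P_s\mathcal Q_s$ equals $\mathcal P\mathcal Q$ in the first case and $\mathcal P\mathcal Q/q^2$ in the second. ∎

### Tradeoffs

The next theorem shows that the dependence on $h$ cannot be avoided. Parts (i) and (iii) count zeros of power series, in the spirit of [20]. Part (ii) uses the volume argument familiar from data-rate theorems [21].

**Theorem 5.**

(i) For all integers $K,n_0\ge3$, there is a stable controllable system of order $n=Kn_0$ with $m=\binom K2$ actuators and $h\le84\,m\log n$, such that $\mathcal P_s=\mathcal P$ forces all $m$ actuators to be active at $k=0$. This holds for arbitrary time-varying gains. Every exact $d$-schedule for this system therefore has $d\ge h/(84\log n)$.

(ii) Let $A$ be stable, with distinct products $\lambda_i\lambda_j$ for $i\le j$. If every profile with $q$ colors is realized for $\mathcal L$, then $h\le2\log q/(q-1)$.

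(iii) Let the eigenvalues of $A$ lie in $(0,1)$, again with distinct products. If the uniform profile is realized for $\mathcal L$ for some $q\ge2$, then $h<6$.

*Proof.* (i) Put $\gamma=4\log n_0/n_0^2$, which is at most $1/2$. Let $\lambda_1=e^{-\gamma}$. Choose $\lambda_2,\dots,\lambda_{n_0}\in[e^{-3\gamma},e^{-2\gamma}]$ so that the products $\lambda_i\lambda_j$, $i\le j$, are distinct. Take
$$A=I_K\otimes\operatorname{diag}(\lambda_1,\dots,\lambda_{n_0}),$$
and let the columns of $B$ be $(e_a+e_b)\otimes\mathbf 1$ for $1\le a<b\le K$. The vectors $e_a+e_b$ span $\mathbb R^K$, so the system is controllable. Moreover,
$$h\le12\gamma\cdot\frac{n(n+1)}2\le7\gamma n^2=28K^2\log n_0\le84\,m\log n .$$

Only actuator $(a,b)$ contributes to block $(a,b)$ of the Gramian. If $\mathcal P_s=\mathcal P$, its gains therefore satisfy
$$\sum_k\mathfrak a^2(k)\mu^k=\frac1{1-\mu}\qquad\text{for every }\mu=\lambda_i\lambda_j .$$

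Suppose $\mathfrak a(0)=0$, and let
$$f(\zeta)=1-(1-\zeta)\sum_k\mathfrak a^2(k)\zeta^k .$$
Then $f(0)=1$. Because the squared gains are nonnegative, $f$ is analytic on $|\zeta|<e^{-2\gamma}$ and satisfies
$$|f|\le1+\frac2{1-e^{-2\gamma}}\le\frac3\gamma$$
there. It has at least $n_0(n_0-1)/2$ zeros of modulus at most $e^{-4\gamma}$. Jensen's inequality gives
$$n_0(n_0-1)\gamma\le\log(3/\gamma)\le2\log n_0 .$$
The left side is at least $\frac83\log n_0$, which is a contradiction.

(ii) Let $N=n(n+1)/2$. Since $\mathcal L$ has distinct eigenvalues, it has a cyclic vector $w$. Let $\mathcal E\subset\mathbb R^{N(q-1)}$ be the compact set of vectors
$$\Big(\sum_{k:\chi(k)=j}\mathcal L^kw\Big)_{j<q},$$
as $\chi$ ranges over all colorings. Separating the term $k=0$ shows that $\mathcal E$ is a union of $q$ translates of $(I_{q-1}\otimes\mathcal L)\mathcal E$. Hence
$$\operatorname{vol}\mathcal E\le q\,|\det\mathcal L|^{q-1}\operatorname{vol}\mathcal E .$$

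The vectors $w,\dots,\mathcal L^{N-1}w$ form a basis. If every profile is realized, then varying $\alpha_j(k)$ for $k<N$ and $j<q$ shows that $\mathcal E$ has nonempty interior. So $q|\det\mathcal L|^{q-1}\ge1$, and (1) gives the result.

(iii) Put $j=\chi(0)$ and
$$f(\zeta)=\frac q{q-1}\sum_k\Big(\mathbf 1_{\{\chi(k)=j\}}-\frac1q\Big)\zeta^k .$$
Then $f(0)=1$ and $|f(\zeta)|\le1/(1-|\zeta|)$. By (8), $f$ vanishes at every eigenvalue $\mu$ of $\mathcal L$.

For $|\omega|<1$ and $\zeta=\omega/(2-\omega)$, we have
$$\frac1{1-|\zeta|}\le\frac2{1-|\zeta|^2}=\frac{|2-\omega|^2}{2-2\operatorname{Re}\omega}\le\frac{|2-\omega|^2}{|1-\omega|^2}.$$
So the analytic function
$$g(\omega)=\frac{(1-\omega)^2}{(2-\omega)^2}\,f\Big(\frac\omega{2-\omega}\Big)$$
is bounded by one in the unit disc, and $g(0)=1/4$. It vanishes at the distinct points $2\mu/(1+\mu)$, each of which is at most $\sqrt\mu$. Jensen's inequality gives $\prod_\mu\sqrt\mu\ge1/4$. By (1), $h\le2\log16<6$. ∎

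## 6 Examples

**Example 1 (Power network).** Sample a Hurwitz stable continuous-time system with state matrix $A_c$ at period $\Delta$, so that $A=e^{\Delta A_c}$. By (1),
$$h\le2(n+1)\Delta\,|\operatorname{tr}A_c| .$$
Theorem 3 therefore gives an exact $1$-schedule with fixed gains for the sampled system whenever
$$\Delta\le\frac c{n\,|\operatorname{tr}A_c|\log2n}.$$

For the swing equations with positive inertias $m_i$, positive damping coefficients $d_i$ and a positive definite grounded Laplacian, $|\operatorname{tr}A_c|=\sum_id_i/m_i$. The sufficient clock rate is thus independent of the topology and the line strengths. It does not have to resolve the oscillation frequencies.

**Example 2 (Aperiodicity).** Let $n=1$ and $A=\lambda\in(0,1)$, with $\lambda$ transcendental. For an eventually periodic coloring, the function $f$ in the proof of Theorem 5(iii) is a nonzero rational function with rational coefficients. It cannot vanish at $\lambda^2$. So no eventually periodic coloring realizes the uniform profile, however close $\lambda$ is to one. Theorem 4 supplies an aperiodic coloring that does once $1-\lambda^4\le c/(q\log q)$.

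## 7 Concluding Remarks

For stable systems over the infinite horizon, sparse schedules can preserve both Gramians and all Hankel singular values exactly. The worst-case per-step budget is $1+h$ up to logarithmic factors. For a fixed number of groups, unweighted exact sharing is always possible when $h$ is below a constant, and it can fail when $h$ exceeds a larger constant.

Exactness is proved at one reference time, and for finite horizons we obtain the exponentially decaying bound (9). We make no claim about closed-loop costs. Theorem 3 with $d>1$ and the dimension-free part of Theorem 4 are existence results. Efficient constructions in these two cases, and the remaining logarithmic gaps, are left open.
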